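# The Complexity of Average Consensus on Convex Metric Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gossip on a convex metric space leads to agreement, but the common value depends on the schedule. We study the cost of agreeing on an average, by which we mean any function of the $n$ initial states that does not depend on their order. The algorithms may be adaptive and randomized, but they access the states only through the convex structure and the metric, and their number of operations is bounded independently of the input. On complete spaces with a jointly convex structure, we show that $2^{\Theta(n)}$ pairwise updates are necessary in the worst case, and sufficient, for any fixed error below one half of the initial diameter. The lower bound holds for positive definite matrices of large size, with the geometric mean and the Thompson metric, and also in finite-dimensional Busemann spaces. In the same model, polynomially many messages suffice only if some agent stores $\Omega(n/\log n)$ states. The proof combines a sparse summary of the computation with a realization theorem, which shows that matrices are the worst case among all Busemann spaces.**

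***Index Terms*—Average consensus, convex metric spaces, gossip algorithms, lower bounds, matrix geometric means.**

## I. Introduction

Consensus algorithms are useful in distributed computation largely because their limit has a meaning. On the real line, pairwise gossip computes the arithmetic mean with one stored number per agent and, under uniform neighbor selection, polynomially many messages [2]. Matei, Somarakis and Baras [1] extended randomized gossip to the convex metric spaces of Takahashi [3], whose only algebraic operation is a weighted mean of two points. They proved that the agents agree, and proposed the framework as a basis for distributed computation beyond vector spaces. Their limit, however, depends on the sample path. The same is true of gossip on spaces of curvature bounded above [4]. This leaves open whether some other use of the two-point operation computes an average efficiently.

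In Hadamard spaces the answer is positive. By Sturm's law of large numbers [5], $O(\varepsilon^{-2})$ random updates approximate the barycenter with relative error $\varepsilon$. When the metric is merely convex, symmetric averages still exist. They were constructed on Busemann spaces by Es-Sahib and Heinich [6] and Navas [7], and for positive definite matrices by Ando, Li and Mathias [8] and Bini, Meini and Poloni [9]. These recursions have factorial cost. Poloni [10] asked whether this cost can be avoided, and found group-theoretic obstructions to exact symmetry for a class of composition and limit schemes. Such obstructions do not concern approximate symmetry, which is all that a consensus algorithm needs. Indeed, for each fixed input, random inductive means of positive operators converge to a symmetric mean in the Thompson metric [11]. We know of no earlier superpolynomial lower bound for approximating an arbitrary symmetric mean.

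In this paper we prove an exponential lower bound for algorithms that access the states only through the convex structure and the metric. Suppose that such an algorithm has bounded length and makes $m$ updates, each inside the convex hull of $k$ available states. If $k\log(m+n)=o(n)$, then on suitable matrices a random reordering of the inputs moves the output by almost the whole initial diameter. In this respect the algorithm does no better than returning its first input. To show that the exponential order is correct, we also construct a symmetric average from $2^{O(n)}$ midpoints.

The lower bound has two ingredients. The first is a *certificate* that two computations end far apart. It is related to the recursively defined metric on formal midpoints of Basso, Krifka and Soultanis [12]. We show that every certificate is realized by matrices. The second is a construction of certificates from the frequent-items summary of Misra and Gries [13], in the mergeable form of Agarwal *et al.* [14].

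Section II recalls the spaces. Section III describes the model and states the results. Section IV develops the certificates, and Section V proves the theorems. Section VI applies the lower bound to the algorithm of [1].

*Basic Notations:* For $x=(x_1,\dots,x_n)$ and a permutation $\pi$, we write $x^\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$ and $\operatorname{diam}x=\max_{i,j}d(x_i,x_j)$. A function $F$ is *symmetric* if $F(x^\pi)=F(x)$ for all $x$ and $\pi$. For a nonnegative vector $A$ and an index set $H$, put $A(H)=\sum_{i\in H}A_i$ and $|A|=\sum_iA_i$. The relation $X\preceq Y$ means that $Y-X$ is positive semidefinite.

## II. Convex Metric Spaces

*Definition 2.1 ([3]):* A *convex structure* on a metric space $(\mathcal X,d)$ is a map $\Psi:\mathcal X\times\mathcal X\times[0,1]\to\mathcal X$ such that, for all arguments,
$$d(u,\Psi(x,y,\lambda))\le\lambda d(u,x)+(1-\lambda)d(u,y).$$

It follows that $\Psi(x,x,\lambda)=x$. The convex hull of a set consists of the values of all finite $\Psi$-expressions in its points, and it has the same diameter as the set.

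*Definition 2.2:* A convex structure is *jointly convex* if $\Psi(x,y,\lambda)=\Psi(y,x,1-\lambda)$ and
$$d(\Psi(x,y,\lambda),\Psi(x',y',\lambda))\le\lambda d(x,x')+(1-\lambda)d(y,y').$$

Examples are normed spaces and the compact convex sets considered in [1]. Further examples are *Busemann spaces*, the geodesic spaces in which the distance between any two constant-speed geodesics is a convex function of time. Their geodesics are unique, and $\Psi$ is interpolation along them.

Let $\mathcal P_N$ be the set of real positive definite $N\times N$ matrices, with the weighted geometric mean
$$\Psi(X,Y,\lambda)=Y^{1/2}\left(Y^{-1/2}XY^{-1/2}\right)^\lambda Y^{1/2}.$$
Let $d_p(X,Y)$ be the $\ell_p$ norm of the vector of logarithms of the eigenvalues of $Y^{-1}X$. The *Thompson metric* $d_\infty(X,Y)$ is the least $t$ with $e^{-t}Y\preceq X\preceq e^tY$.

We use the following standard facts [15]. For $1<p\le\infty$, the space $(\mathcal P_N,d_p)$ is complete, $\Psi$ is jointly convex, and $\lambda\mapsto\Psi(X,Y,\lambda)$ is a constant-speed geodesic. For $1<p<\infty$ it is a Busemann space. The map $\Psi$ commutes with inversion, congruences and direct sums. Simultaneous diagonalization and Hölder's inequality give
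$$a^T\Psi(X,Y,\lambda)a\le(a^TXa)^\lambda(a^TYa)^{1-\lambda},\qquad a\in\mathbb R^N.\tag{1}$$

## III. Problem Formulation and Main Results

### A. Computation Model

We consider $n\ge2$ agents with initial states $x_1,\dots,x_n$, called the inputs.

*Definition 3.1:* A *program* is a finite list of operations
$$u=\Psi(u^1,u^0,\lambda_u),\qquad 0<\lambda_u<1,$$
whose arguments $u^0,u^1$ are inputs or earlier operations. Its *length* is the number of operations, and its *output* is the last one. We write $z(x)$ for the output of the program $z$ on the input $x$.

A *$(k,m)$-program* is a program divided into at most $m$ consecutive blocks, called *updates*. Apart from its own operations, an update uses at most $k$ arguments. Each of these is an input or the last operation of an earlier update.

Thus an update selects any point in the convex hull of $k$ available states. Copying is allowed, since $x=\Psi(x,x,1/2)$. Every program of length $m$ is a $(2,m)$-program.

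*Definition 3.2:* A *$(k,m)$-algorithm of length $M$* is a procedure that accesses the states only by applying $\Psi$ and measuring distances. In every run, the expression that it outputs must be representable as a $(k,m)$-program of length at most $M$. Its decisions may depend on the agents' indices, on all distances measured so far, and on a random seed independent of the input.

No communication graph is imposed, so the lower bounds hold on every network. An algorithm with output $z$ *computes $F$ with error $\varepsilon$* if
$$E\{d(z(x),F(x))\}\le\varepsilon\operatorname{diam}x\qquad\text{for all }x.$$

### B. Main Results

Throughout the paper,
$$\kappa=\sqrt{\frac{k\ln(m+n)}{n}}.$$

*Theorem 3.1:* For every $n\ge2$ and $M\ge1$ there are $N$, a finite $p_0>1$, and $X\in\mathcal P_N^n$ of positive diameter with the following properties. Let $d=d_p$ with $p_0\le p\le\infty$, and let $k,m\ge1$.

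(a) For every $(k,m)$-algorithm of length $M$ and a uniformly random permutation $\pi$, two runs with the same seed satisfy
$$E\{d(z(X),z(X^\pi))\}\ge(1-16\kappa)\operatorname{diam}X.$$

(b) If such an algorithm computes some symmetric function on $(\mathcal P_N,d)$ with error $\varepsilon<1/2$, then
$$k\ln(m+n)\ge\frac{(1-2\varepsilon)^2}{256}\,n.\tag{2}$$

(c) If a symmetric function $F$ also commutes with orthogonal conjugation, then every $(k,m)$-program $z$ of length at most $M$ satisfies
$$d(z(X),F(X))\ge(1/2-8\kappa)\operatorname{diam}X.$$

Part (c) covers the Karcher mean and the means of [8], [9]. For these, even full knowledge of the matrix entries does not help in choosing the program.

*Corollary 3.1:* Suppose that each agent stores at most $k$ states and accesses them only through $\Psi$ and $d$. Suppose that the agents send at most $q$ messages of one state each, and that their total number of operations is bounded independently of $N$ and of the input. If some agent computes a symmetric function with error $\varepsilon<1/2$ on every $(\mathcal P_N,d_\infty)$, then (2) holds with $m=kq+1$.

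For fixed $\varepsilon$, bounded memory therefore requires $2^{\Omega(n)}$ messages, and polynomially many messages require $k=\Omega(n/\log n)$.

The next theorem explains why matrices are the hard case.

*Theorem 3.2:* Let $z,z'$ be programs, let $x$ be an input of diameter one in a Busemann space, and let $\zeta>0$. Then there are $N$, $t>0$ and $X\in\mathcal P_N^n$ of Thompson diameter at most $t$ such that
$$d_\infty(z(X),z'(X))\ge\big(d(z(x),z'(x))-\zeta\big)t.$$

Finally, the exponential order in (2) is sharp for $k=2$.

*Theorem 3.3:* On every complete space with a jointly convex structure there is a symmetric $F:\mathcal X^n\to\mathcal X$ such that
$$F(x,\dots,x)=x,\qquad d(F(x),F(y))\le\frac1n\sum_i d(x_i,y_i).$$
For $0<\varepsilon<1$, it is computed with error $\varepsilon$ by a program that does not depend on the space and has length at most
$$16^n\big(\log_2(2n/\varepsilon)\big)^{O(\log n)}.$$

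*Remark 3.1:* The matrices in Theorem 3.1 are very large and very ill-conditioned. Their size must grow, because Sturm's estimate for the Riemannian metric $d_2$ gives error $\varepsilon$ in $d_\infty$ after $O(N/\varepsilon^2)$ updates. The theorem makes no claim about $d_2$, or about algorithms that create states by other operations, such as matrix addition.

## IV. Preliminary Results

In this section we reduce lower bounds on distances to the construction of convex functions on a square. The function $\Delta_{uv}(\xi,\xi')$ below plays the role of the distance between $\Psi(u^1,u^0,\xi)$ and $\Psi(v^1,v^0,\xi')$. It need not satisfy any triangle inequality.

*Definition 4.1:* A *certificate* for two programs $z,z'$ assigns a convex Lipschitz function $\Delta_{uv}:[0,1]^2\to\mathbb R$ to each operation $u$ of $z$ and each operation $v$ of $z'$. For all $c,c'\in\{0,1\}$ and $\xi,\xi'\in[0,1]$, we require the following.

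- (C1) If $u^c$ is an operation $\tilde u$, then $\Delta_{uv}(c,\xi')\le\Delta_{\tilde uv}(\lambda_{\tilde u},\xi')$.
- (C2) If $v^{c'}$ is an operation $\tilde v$, then $\Delta_{uv}(\xi,c')\le\Delta_{u\tilde v}(\xi,\lambda_{\tilde v})$.
- (C3) If $u^c$ is input $i$ and $v^{c'}$ is input $j$, then $\Delta_{uv}(c,c')\le\mathbb 1_{\{i\ne j\}}$.

The *value* of the certificate is $\Delta_{oo'}(\lambda_o,\lambda_{o'})$, where $o,o'$ are the two outputs.

The zero functions always form a certificate.

*Lemma 4.1:* Suppose that $z,z'$ have a certificate of value $w$, and let $\zeta>0$. For all sufficiently large $t$ there are positive definite matrices $X_1,\dots,X_n$ such that
$$d_\infty(X_i,X_j)\le t\ \text{ for all }i,j,\qquad d_\infty(z(X),z'(X))\ge(w-\zeta)t.$$

*Proof:* By duplicating operations, unfold both programs into trees rooted at their outputs. The certificate passes to the copies. Let $L,L'$ be the largest numbers of operations on a path from the root in the two trees.

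Let the positive integer $K$ bound the Lipschitz constant of every $\Delta_{uv}$ in each variable. Choose $\eta$, the reciprocal of a positive integer, so that
$$\sigma:=2\eta(L+L')<\zeta,$$
and put $G=\eta\mathbb Z\cap[-K,K]$.

*Step 1: Histories.* A *history* $\alpha$ at an operation $u$ of $z$ assigns a slope in $G$ to each operation on the path from the root to $u$, including $u$. Let $|\alpha|$ be the number of these operations.

We also allow the empty history $\emptyset$, with $|\emptyset|=0$. It is placed at a fictitious operation $*$, both of whose arguments are the root. Histories $\beta$ of $z'$ are defined in the same way. Set
$$\Delta_{*v}(\xi,\xi')=\Delta_{ov}(\lambda_o,\xi'),\qquad \Delta_{u*}(\xi,\xi')=\Delta_{uo'}(\xi,\lambda_{o'}),\qquad\Delta_{**}=w.$$
Conditions (C1) and (C2) remain valid.

Suppose that $\alpha$ is at $u$ and that $\tilde u=u^c$ is an operation. The extensions $\alpha_s$, $s\in G$, of $\alpha$ to $\tilde u$ form a *family* with parent $\alpha$. Define affine functions on $[0,1]$ by
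$$\ell_\emptyset=0,\qquad \ell_{\alpha_s}(\xi)=\ell_\alpha(c)+s(\xi-\lambda_{\tilde u}).$$
Define $\ell'_\beta$ likewise, starting from $\ell'_\emptyset=\sigma-w$. For $\alpha$ at $u$ and $\beta$ at $v$, let
$$\mu(\alpha,\beta)=\min_{\xi,\xi'}\big[\ell_\alpha(\xi)+\ell'_\beta(\xi')+\Delta_{uv}(\xi,\xi')\big].$$
Then $\mu(\emptyset,\emptyset)=\sigma$. These formulas also make sense for real slopes. The function $(s,s')\mapsto\mu(\alpha_s,\beta_{s'})$ is concave, and $\mu$ is 1-Lipschitz in the last slope of either history.

For every family with parent $\alpha$ and every $\beta$,
$$\mu(\alpha_s,\beta)\ge\mu(\alpha,\beta)\quad\text{for some real }s\in[-K,K].\tag{3}$$
Indeed, $\varphi(\xi)=\min_{\xi'}[\ell'_\beta(\xi')+\Delta_{\tilde uv}(\xi,\xi')]$ is convex and $K$-Lipschitz. By (C1), $\ell_\alpha(c)+\varphi(\lambda_{\tilde u})\ge\mu(\alpha,\beta)$. Taking $-s$ to be a subgradient of $\varphi$ at $\lambda_{\tilde u}$ gives (3). The same statement holds with the programs interchanged.

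*Step 2: A signed matrix.* Put $\sigma_j=\sigma-2\eta j$. We construct a real matrix $Q(\alpha,\beta)$ with $Q(\emptyset,\emptyset)=1$ and two further properties:

- (i) The rows of every family sum to the row of its parent, and likewise for columns.
- (ii) If $Q(\alpha,\beta)\ne0$, then $\mu(\alpha,\beta)\ge\sigma_{|\alpha|+|\beta|}$. In particular, $\mu(\alpha,\beta)\ge0$.

We use induction on $|\alpha|+|\beta|$. In the column $\emptyset$, for each family, round the slope in (3) to $G$. Give that member the entry of its parent, and give the other members zero. Treat the row $\emptyset$ in the same way.

Now consider two families with parents $\alpha,\beta$, and let $j=|\alpha|+|\beta|+1$. We must fill the block $Q(\alpha_s,\beta_{s'})$. Its prescribed row sums $Q(\alpha_s,\beta)$ and column sums $Q(\alpha,\beta_{s'})$ are already defined. Both have total $Q(\alpha,\beta)$. If all of them vanish, we use the zero block. Otherwise consider the convex set
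$$\mathcal C=\{(s,s')\in[-K,K]^2:\ \mu(\alpha_s,\beta_{s'})\ge\sigma_j\}.$$
By (ii) and (3), every row or column with a nonzero prescribed sum meets $\mathcal C$.

Let $\mathcal E$ be the set of corners of those closed squares of the grid $G\times G$ that meet $\mathcal C$. At each point of $\mathcal E$ we have $\mu\ge\sigma_j-2\eta=\sigma_{j+1}$.

Regard $(s,s')\in\mathcal E$ as an edge joining row $s$ to column $s'$. These edges form a connected bipartite graph. Indeed, the union of the selected squares is connected, intersecting squares share a corner, and the corners of one square form a cycle. The graph contains every row and column with a nonzero prescribed sum.

Take a spanning tree. Repeatedly remove a leaf, assigning to its edge the amount that the leaf still requires. Since the row and column totals agree, the last vertex is satisfied as well. Set all other entries of the block to zero. This establishes (i) and (ii).

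*Step 3: The inputs.* Take a rank factorization $Q(\alpha,\beta)=a_\alpha^Tb_\beta$, in which both the $a_\alpha$ and the $b_\beta$ span $\mathbb R^N$. By (i), for every family,
$$a_\alpha=\sum_sa_{\alpha_s},\qquad b_\beta=\sum_{s'}b_{\beta_{s'}}.\tag{4}$$
Call $(\alpha,c)$ an *exit to $i$* if $\alpha$ is at $u$ and $u^c$ is input $i$. Exits of $z'$ are defined likewise. Set
$$X_i=\tau I+\sum_{j=1}^n\ \sum_{(\beta,c')\text{ exit to }j}e^{-t[\ell'_\beta(c')+\mathbb 1_{\{i\ne j\}}]}\,b_\beta b_\beta^T .$$
Here $\tau>0$ is so small that $\tau\|a_\alpha\|^2\le e^{t\ell_\alpha(c)}$ for all exits $(\alpha,c)$. Comparing coefficients gives $X_i\preceq e^tX_{i'}$ for all $i,i'$, so the diameter is at most $t$.

Below, $C$ denotes constants independent of $t$. We claim that, for all $\alpha$ at $u$, all $\beta$ at $v$, and all $c,c'$,
$$a_\alpha^T\,u^c(X)\,a_\alpha\le Ce^{t\ell_\alpha(c)},\qquad b_\beta^T\,v^{c'}(X)^{-1}\,b_\beta\le Ce^{t\ell'_\beta(c')}.\tag{5}$$

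Consider exits first. If $(\beta,c')$ is an exit to $j$, the second inequality follows from $X_j\succeq e^{-t\ell'_\beta(c')}b_\beta b_\beta^T$. If $(\alpha,c)$ is an exit to $i$, a term of the double sum contributes to $a_\alpha^TX_ia_\alpha$ only when $Q(\alpha,\beta)\ne0$. In that case (ii) and (C3) give
$$\ell_\alpha(c)+\ell'_\beta(c')+\mathbb 1_{\{i\ne j\}}\ge0,$$
which proves the first inequality.

Next let $u^c=\tilde u$ be an operation, and assume (5) at $\tilde u$. By (1) and the affinity of $\ell_{\alpha_s}$,
$$a_{\alpha_s}^T\tilde u(X)a_{\alpha_s}\le Ce^{t\ell_{\alpha_s}(\lambda_{\tilde u})}=Ce^{t\ell_\alpha(c)}.$$
By (4) and the triangle inequality, the same bound holds for $a_\alpha$, with $C$ multiplied by $|G|^2$. The argument for $b_\beta$ is identical, because $\Psi$ commutes with inversion. This proves (5) by induction towards the roots.

Finally, write $a=a_\emptyset$ and $b=b_\emptyset$. The Cauchy–Schwarz inequality and (5) give
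$$1=(a^Tb)^2\le\big(a^Tz'(X)a\big)\big(b^Tz'(X)^{-1}b\big)\le Ce^{d_\infty(z(X),z'(X))}e^{t(\sigma-w)}.$$
Since $\sigma<\zeta$, the result follows for large $t$. ■

We now construct certificates of value close to one. For a program $z'$, let $z'_\pi$ be the relabeled program $x\mapsto z'(x^\pi)$.

*Lemma 4.2:* Let $z,z'$ be $(k,m)$-programs. The pairs $z,z'_\pi$ have certificates whose values $w(\pi)$ satisfy $E\{w(\pi)\}\ge1-15\kappa$ for uniformly random $\pi$.

*Proof:* We may assume that $\kappa<1/15$. Put
$$\Lambda=\ln(m+n),\qquad h=\left\lceil\sqrt{n\Lambda/k}\,\right\rceil,\qquad\delta=\frac{2kh}{n}+\frac{4\Lambda}{h}.$$
Since $\sqrt{n\Lambda/k}=\kappa n/k=\Lambda/\kappa>15$, we have
$$\frac{kh}{n}\le\frac{16}{15}\kappa,\qquad\frac\Lambda h\le\kappa,\qquad h<n.\tag{6}$$

*Step 1: Summaries.* We attach a nonnegative vector $S\in\mathbb R^n$ with $|S|\le1$ to each input and operation of $z$. Input $i$ receives the $i$th unit vector. For an operation $u$, let
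$$A_u(\xi)=\xi S_{u^1}+(1-\xi)S_{u^0}.$$
If $u$ does not end an update, set $S_u=A_u(\lambda_u)$. Otherwise let $\theta$ be the $(h+1)$st largest entry of $A_u(\lambda_u)$. Obtain $S_u$ by subtracting $\theta$ from every entry and replacing negative results by zero. This is the pruning rule of [13], [14].

Let $R_u=A_u(\lambda_u)-S_u$ be the discarded vector. At a pruning, all its entries are at most $\theta$, and at least $h+1$ of them equal $\theta$. Hence
$$0\le(R_u)_i\le|R_u|/h\qquad\text{for all }i.\tag{7}$$

A pruned vector has at most $h$ nonzero entries. Therefore all vectors $A_u(\xi)$ within one update are supported in a common set $H$ of at most $kh$ indices. There are at most $m$ such sets, and at most $m$ nonzero discarded vectors.

Apply the same construction to $z'_\pi$, and mark its objects with primes. They are the images under $\pi$ of fixed vectors and sets.

*Step 2: Discarded mass rarely meets the other summary.* Call $\pi$ *good* if
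$$R(H')\le\delta|R|\quad\text{and}\quad R'(H)\le\delta|R'|\tag{8}$$
for all discarded vectors $R,R'$ and all supporting sets $H,H'$.

Fix $R\ne0$ and an update of $z'$. By (7), the numbers $r_i=hR_i/|R|$ lie in $[0,1]$, and their sum is $h$. The set $H'$ is a uniformly random set of a fixed size at most $kh$.

By [16, Theorem 4], the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Since $e^r\le1+2r$ on $[0,1]$,
$$E\Big\{\exp\sum_{i\in H'}r_i\Big\}\le(1+2h/n)^{kh}\le e^{2kh^2/n}.$$
Markov's inequality shows that $R(H')>\delta|R|$ has probability at most $e^{2kh^2/n-h\delta}=(m+n)^{-4}$. The other inequality in (8) is treated by using $\pi^{-1}$. Thus $\pi$ fails to be good with probability at most $2m^2(m+n)^{-4}\le1/n$.

*Step 3: The certificate.* Consider the concave Lipschitz function
$$\Phi(A,B)=\sum_i\min(A_i,B_i)+\delta\,(2-|A|-|B|).$$
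If $0\le R\le A$, and $B\ge0$ is supported in $H'$, then
$$\Phi(A-R,B)-\Phi(A,B)\ge\delta|R|-R(H').\tag{9}$$
For good $\pi$, define
$$\Delta_{uv}(\xi,\xi')=1-\Phi\big(A_u(\xi),A'_v(\xi')\big).$$
If $u^c=\tilde u$ is an operation, then $A_u(c)=A_{\tilde u}(\lambda_{\tilde u})-R_{\tilde u}$. Hence (8) and (9) give (C1). Condition (C2) is symmetric, and (C3) holds with equality.

The value is at least $1-2\delta-A(H')$, where $A=A_o(\lambda_o)$ and $H'$ belongs to the last update of $z'_\pi$. Over all $\pi$, the mean of $A(H')$ is at most $kh/n$. Using the zero certificate when $\pi$ is not good, we obtain from (6)
$$E\{w(\pi)\}\ge1-2\delta-\frac{kh}n-\frac1n\ge1-\frac{6kh}n-\frac{8\Lambda}h\ge1-15\kappa.$$
■

## V. Proof of the Main Results

### A. Proof of Theorem 3.1

We first construct one input that is hard for all programs. Let $\zeta=1/(4n)$. Let $\mathcal Z$ be the finite set of programs of length at most $M$ whose weights are multiples of $\zeta/M$. It is closed under relabeling of the inputs.

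For $z,z'\in\mathcal Z$, let $\bar w(z,z')$ be the supremum of the values of their certificates. It is at most one by Lemma 4.1, since both outputs lie in the convex hull of the inputs. Apply that lemma to nearly optimal certificates, with one large $t$ common to all pairs. For each pair we obtain a tuple of matrices of diameter at most $t$ on which the two outputs are at distance at least $(\bar w(z,z')-\zeta)t$.

Let $X$ be the componentwise direct sum of all these tuples, each taken in all $n!$ orders. The Thompson distance between direct sums is the maximum of the distances between their blocks. Thus $X$ has Thompson diameter at most $t$, and
$$d_\infty(z(X),z'(X))\ge(\bar w(z,z')-\zeta)t\qquad\text{for all }z,z'\in\mathcal Z.\tag{10}$$
The diameter is positive, because the programs that copy inputs 1 and 2 have the certificate $\Delta=1$. Moreover, reordering the inputs only permutes the blocks. For every $\pi$ there is therefore an orthogonal matrix $U_\pi$ with
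$$X_{\pi(i)}=U_\pi X_iU_\pi^T\qquad\text{for all }i.\tag{11}$$

Let $z,z'$ be arbitrary $(k,m)$-programs of length at most $M$. Changing each weight by at most $\zeta/M$ turns them into $(k,m)$-programs in $\mathcal Z$. By joint convexity, the error at an operation exceeds the larger error at its arguments by at most $\zeta t/M$. Each output therefore moves by at most $\zeta t$. Lemma 4.2 and (10) give
$$E\{d_\infty(z(X),z'(X^\pi))\}\ge(1-15\kappa-3\zeta)t.$$

Let $N$ be the size of the matrices $X_i$, and choose $p_0>1$ with $N^{-1/p_0}\ge1-\zeta$. We have $d_\infty\le d_p\le N^{1/p}d_\infty$ and $4\zeta\le\kappa$. Hence, for $d=d_p$ with $p\ge p_0$,
$$E\{d(z(X),z'(X^\pi))\}\ge(1-16\kappa)\operatorname{diam}X.\tag{12}$$

To prove (a), fix the seed. By (11) and induction, the runs on $X$ and $X^\pi$ produce conjugate states, measure the same distances and make the same decisions. They therefore execute the same program. Apply (12) and average over the seed.

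To prove (b), note that $F(X^\pi)=F(X)$. The triangle inequality and (a) give $2\varepsilon\ge1-16\kappa$, which is (2).

To prove (c), observe that $U_\pi F(X)U_\pi^T=F(X^\pi)=F(X)$. Hence $z(X)$ and $z(X^\pi)$ are equally far from $F(X)$. The result follows from (12) and the triangle inequality. ■

### B. Proofs of Corollary 3.1 and Theorem 3.2

Between two receipts of messages, the states of an agent stay in the convex hull of the at most $k$ states that it held just after the first receipt. Before any receipt, they equal its input. For each message, record as updates the state sent and the at most $k-1$ other states kept by the receiver. Record the final output as one more update. This represents each run as a $(k,kq+1)$-program of bounded length, and Corollary 3.1 follows from Theorem 3.1(b).

For Theorem 3.2, set
$$\Delta_{uv}(\xi,\xi')=d\big(\Psi(u^1(x),u^0(x),\xi),\ \Psi(v^1(x),v^0(x),\xi')\big).$$
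These functions are Lipschitz, and they are convex by the Busemann property. Conditions (C1) and (C2) hold with equality, and (C3) holds because $\operatorname{diam}x=1$. The value is $d(z(x),z'(x))$, so Lemma 4.1 applies. ■

### C. Proof of Theorem 3.3

For a finite set $\Omega$, call $\mathcal A:\mathcal X^\Omega\to\mathcal X$ an *averaging map* if it returns the value of every constant function and
$$d(\mathcal Af,\mathcal Ag)\le\frac1{|\Omega|}\sum_{\omega\in\Omega}d(f(\omega),g(\omega)).$$
Taking $g$ constant shows that every closed ball containing the values of $f$ also contains $\mathcal Af$.

For a nonempty finite set $W$, let $\Omega(W)$ be the collection of its subsets of size $\lfloor|W|/2\rfloor$. We construct averaging maps $\mathcal A_W$ on $\Omega(W)$ that are *natural*, meaning that $\mathcal A_{W'}f=\mathcal A_W(f\circ\tau)$ for every bijection $\tau:W\to W'$. For $|W|=1$ there is only one value to return. For $|W|=2$ we take the midpoint.

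*Step 1: The recursion.* Let $w=|W|\ge3$, and put $w_a=\lfloor(w+a-1)/4\rfloor$ for $a=1,\dots,4$. These numbers sum to $w$, and $w_1+w_3=\lfloor w/2\rfloor$. For $a<b$,
$$w_a=\lfloor(w_a+w_b)/2\rfloor,\qquad 1\le w_a+w_b\le w/2+1<w.$$
Let $\Gamma$ be the set of ordered partitions $\gamma=(W_1,\dots,W_4)$ of $W$ with these sizes. For $a<b$ and $f:\Gamma\to\mathcal X$, define
$$(P_{ab}f)(\gamma)=\mathcal A_{W_a\cup W_b}\big(U\mapsto f(\gamma^U)\big).$$
Here $\gamma^U$ replaces $W_a$ by $U$, and $W_b$ by $(W_a\cup W_b)\setminus U$. The map $P_{ab}$ increases neither the mean nor the maximum distance between two functions.

Let $L_{ab}=L_{ba}$ be the largest value of $d(f(\gamma),f(\tau\gamma))$, where $\tau$ exchanges an element of $W_a$ with one of $W_b$. Set it to zero if either class is empty. We follow these quantities in the way that pairwise distances are followed in [1]. Applying $P_{ab}$ has three effects:

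- $L_{ab}$ becomes zero.
- For $c\notin\{a,b\}$, both $L_{ac}$ and $L_{bc}$ become at most $(w_aL_{ac}+w_bL_{bc})/(w_a+w_b)$.
- The quantity for the remaining pair does not increase.

The first statement holds because $P_{ab}f$ does not depend on how $W_a\cup W_b$ is split. For the others, naturality bounds $d((P_{ab}f)(\gamma),(P_{ab}f)(\tau\gamma))$ by the mean over $U$ of $d(f(\gamma^U),f(\tau\gamma^U))$. A given element of $W_a\cup W_b$ lies in a fraction $w_a/(w_a+w_b)$ of the sets $U$.

A *sweep* applies $P_{12},P_{34},P_{13},P_{24}$ in this order. Let $L=\max L_{ab}$ before the sweep, and put
$$\rho=\frac{w_1}{w_1+w_3}\le\frac12,\qquad\rho'=\frac{w_2}{w_2+w_4}\le\frac12.$$
After the first two maps, $L_{12}=L_{34}=0$. After the third,
$$L_{13}=0,\qquad L_{12},L_{23}\le(1-\rho)L,\qquad L_{14},L_{34}\le\rho L.$$
After the fourth, all six quantities are at most
$$[\rho'(1-\rho)+(1-\rho')\rho]L\le L/2.$$

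Any two partitions differ by at most $w$ transpositions. After $r$ sweeps, the values therefore have diameter at most $w2^{-r}\operatorname{diam}f$. All later values stay within that distance of each of them. By completeness, the sweeps converge to a constant function.

Given $f$ on $\Omega(W)$, define $\mathcal A_Wf$ as this constant, starting from $\gamma\mapsto f(W_1\cup W_3)$. For uniform $\gamma$, the set $W_1\cup W_3$ is uniform in $\Omega(W)$. Hence $\mathcal A_W$ is an averaging map. It is natural because every step of its construction is natural.

*Step 2: The average.* For nonempty $W\subseteq\{1,\dots,n\}$, put
$$F_{\{i\}}=x_i,\qquad F_W=\mathcal A_W(U\mapsto F_U)\quad\text{if }|W|\ge2.$$
By induction, $F_W$ is a symmetric averaging map of $(x_i)_{i\in W}$. We take $F=F_{\{1,\dots,n\}}$.

*Step 3: The cost.* Stop every limit after $r$ sweeps and return the value at a fixed partition. All computed points lie in the convex hull of the inputs. Let $\ell=\lceil\log_2n\rceil$. After $j$ levels of the recursion for $\mathcal A_W$, the sets have size at most $2+(w-2)/2^j$. There are thus at most $\ell$ levels that use sweeps.

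At each level, the error relative to $\operatorname{diam}x$ is at most $n2^{-r}$ plus $4r$ times the error at the next level. Thus $\mathcal A_W$ is computed with error at most $n2^{-r}(4r)^\ell$. The error in $F$ is at most $\ell$ times this quantity, which is at most $\varepsilon$ for $r=\lceil10\log_2^2(2n/\varepsilon)\rceil$.

A call on a set of size $w$ makes at most $4r\cdot4^w$ calls at the next level. The sizes along the recursion sum to at most $2w+2\ell$. Hence $\mathcal A_W$ costs at most $16^w(64r)^\ell$ midpoints. Computing each $F_W$ once requires one call with $w=n$ and at most $2^n$ calls with $w\le n/2$. The total is at most $2\cdot16^n(64r)^\ell$. ■

## VI. The Limit of the Gossip Algorithm Under Complete and Uniform Connectivity

Consider the algorithm of [1] on the complete graph, with equal clock rates, uniform neighbor selection and a common weight $\lambda\in[0,1)$. At each update, a uniformly random ordered pair $i\ne l$ is selected, and $x_i$ is replaced by $\Psi(x_i,x_l,\lambda)$.

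On the real line, for fixed $\lambda\in(0,1)$, the limit has mean square distance $O(1/n)(\operatorname{diam}x)^2$ from the arithmetic mean [17]. For matrices, the limits of two runs can be almost as far apart as the inputs, even with steps as small as $1-\lambda=e^{-o(n)}$.

*Proposition 6.1:* There is an absolute constant $C$ with the following property. For all $n\ge2$ and $\lambda\in[0,1)$, there are $N$ and $X\in\mathcal P_N^n$ of Thompson diameter $D>0$ such that the limits $X^*,X^{**}$ of two independent runs satisfy
$$E\{d_\infty(X^*,X^{**})\}\ge\left(1-C\sqrt{\frac1n\ln\frac n{1-\lambda}}\right)D.$$

*Proof:* We first recall the first-moment estimate of [1], counted in updates. Let $T_i=\sum_jd(x_i,x_j)$ and $T=\sum_{i<j}d(x_i,x_j)$. By Definition 2.1, the update $(i,l)$ increases $T$ by at most
$$(1-\lambda)\big(T_l-T_i-d(x_i,x_l)\big).$$
Averaging over $(i,l)$ shows that each update multiplies $E\{T\}$ by at most $1-2(1-\lambda)/(n(n-1))$.

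The convex hulls of the states are nested, so a common limit exists almost surely by completeness. At all times it lies within $T$ of every agent. After $m_0=\lceil2n^2\ln n/(1-\lambda)\rceil$ updates, we have $E\{T\}\le D/n^2$.

Take $X$ from Section V-A, with $M=m=m_0+1$ and $k=2$. The state of a uniformly chosen agent after $m_0$ updates is given by a random $(2,m)$-program of length at most $M$. The law of this program is invariant under relabeling of the inputs. Applying (12) to two independent such programs gives
$$E\{d_\infty(X^*,X^{**})\}\ge(1-16\kappa-2/n^2)D.$$
Since $\ln(m+n)=O(\ln(n/(1-\lambda)))$, the result follows. ■

## VII. Conclusions

Agreement and averaging have very different costs on convex metric spaces. Uniform gossip reaches approximate agreement after polynomially many updates. In contrast, for algorithms restricted to the convex structure and the metric, the worst-case cost of approximating an order-independent value is $2^{\Theta(n)}$ pairwise updates. This holds on complete jointly convex spaces, for every fixed error below one half of the diameter, and large positive definite matrices already exhibit the worst case.

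The tradeoff (2) has the right order when $k=2$. When $m$ is polynomial, it determines the necessary $k$ up to a logarithmic factor, because one update with $k=n$ suffices by Theorem 3.3. We do not know whether (2) can be strengthened to $k+\log m=\Omega(n)$.
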